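# Imposing Monotonicity Can Slow Down Nonparametric Instrumental Variable Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chetverikov and Wilhelm (2015) impose monotonicity on the series estimator of a nonparametric instrumental variable regression. They show that, under an approximation condition, doing so does not worsen the rate of convergence. We show that this condition cannot be removed, and we determine the loss that occurs without it. We consider polynomial sieves of dimension $K$ and severely ill-posed designs whose operator damps Legendre coefficients geometrically. These include designs with a monotone instrument. For every integer $s\ge1$ and all large $K$ up to a small power of the sample size $n$, the worst-case error of the constrained estimator over increasing functions with $s$ bounded derivatives is of exact order $1/\log K$. When $K$ is a small multiple of $\log n$, the unconstrained estimator converges at rate $(\log n)^{-s}$, so imposing a correct restriction slows the worst-case rate to $1/\log\log n$. Almost the same loss occurs, along a subsequence, at a fixed, strictly increasing, infinitely differentiable function. We also show that in these designs the approximation condition fails at every nonconstant increasing Lipschitz function with a flat part.

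## 1 Introduction

Economic theory often implies that a structural function is monotone, and estimators of such functions are often imprecise. Imposing the restriction therefore looks attractive, and it also looks safe. In ordinary series regression, the constrained estimator does well whenever some monotone element of the sieve is close to the truth.

In this paper, we show that this reasoning fails in the nonparametric instrumental variable (NPIV) model
$$
Y=g(X)+\varepsilon,\qquad \mathrm E[\varepsilon\mid W]=0,\qquad X,W\in[0,1].
$$
Chetverikov and Wilhelm (2015), henceforth CW, compare two estimators. The unconstrained estimator $\hat g^u$ minimizes the two-stage least squares criterion over a sieve of dimension $K$. The constrained estimator $\hat g^c$ minimizes it over the increasing elements of the sieve. CW prove that $\hat g^c$ escapes the ill-posedness of the model near constant functions. They also find that it attains the usual rate of $\hat g^u$ everywhere else (their Theorem 2 and Remark 7).

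The second conclusion rests on their Assumption 6, which asks for an element $g_n$ of the sieve such that
$$
\text{(i) } g_n \text{ is increasing},\qquad \text{(ii) }\|g-g_n\|_2\le CK^{-s},\qquad \text{(iii) }\|T(g-g_n)\|_2\le C\tau_n^{-1}K^{-s}. \tag{1}
$$
Here $T$ is the conditional expectation operator and $\tau_n$ is the sieve measure of ill-posedness. For smooth increasing $g$, DeVore (1977) provides a polynomial satisfying (i) and (ii). Part (iii) is standard for unconstrained approximations (Blundell, Chen, and Kristensen, 2007). One would thus expect that the conclusion extends to all smooth increasing functions.

It does not. We take a polynomial sieve and a design in which $T$ damps the $k$th Legendre coefficient by a factor of order $\rho^k$. Let $K$ be large but at most a small power of $n$. Our main result is that the worst-case error of $\hat g^c$ over increasing functions with $s$ bounded derivatives is of order
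$$
\frac1{\log K},\qquad\text{whatever the value of } s\ge1 .
$$
With $K$ a small multiple of $\log n$, the unconstrained estimator has error $O((\log n)^{-s})$, while the constrained estimator has worst-case error of order $1/\log\log n$. The loss is a bias and occurs even if $\varepsilon=0$. The monotone instrument assumption of CW does not prevent it.

The reason is as follows. An increasing polynomial of degree less than $K$ cannot reproduce an isolated rise much narrower than $1/K$. If $g$ has such a rise, of height $K^{-s-1}$, then every admissible polynomial violates the moment conditions by a power of $1/K$. The criterion reduces this violation by bending the estimate in distant regions where $g$ is steep. Oscillations of frequency proportional to $\log K$ are the most effective for this purpose. They grow until monotonicity stops them, which happens at amplitude of order $1/\log K$.

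A milder loss occurs at very simple functions. In the same setting, (1) fails at every nonconstant increasing Lipschitz function with a flat part. Suppose that $K\to\infty$, $K=O(\log n)$, and no bound is imposed on the norm of the estimator. Then, at each such function, the estimated marginal effect vanishes somewhere in any given interval with probability approaching one. This includes intervals on which the true marginal effect is strictly positive.

**Other related literature.** The closest work is CW, whose results we cite by their numbers in the July 2015 version. Their theorems assume (1) and are not contradicted by ours. Chen and Reiss (2011) derive minimax rates for the unconstrained problem under link conditions of the kind we use. Scaillet (2016) shows that the model remains ill-posed under monotonicity and convexity. Freyberger and Kappenberg (2026) study how the choice of projection metric affects risk under linear inequality constraints. Al-Ghattas (2026) shows that tightening a convex constraint can raise the risk of least squares when the noise is large. Seidman (1980) shows that unconstrained least squares over an unsuitable sieve can diverge; in our setting the unconstrained estimator is well behaved. We are not aware of an earlier result in which a correct shape restriction worsens the rate of an NPIV estimator.

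Our proofs draw on classical ideas. Lorentz and Zeller (1969) show that monotone polynomial approximation can be worse than unrestricted approximation. The limited concentration of nonnegative polynomials underlies the saturation theorem of Korovkin (1960), and de Klerk and Laurent (2020) quantify it through zeros of orthogonal polynomials. Imitating a source by a large perturbation elsewhere is the idea of quantitative Runge approximation; see Rüland and Salo (2019).

**Notation.** We write $D$ for the derivative, $\|h\|_{C^s}=\max_{j\le s}\|D^jh\|_\infty$, and $(Th)(w)=\mathrm E[h(X)\mid W=w]f_W(w)$. For fixed $0<\tilde x_1<\tilde x_2<1$, $\|\cdot\|_{2,t}$ is the norm of $L^2[\tilde x_1,\tilde x_2]$, as in CW. The orthonormal Legendre polynomials on $[0,1]$ are $p_0,p_1,\dots$, and $[h]_k=\int_0^1hp_k$. The polynomials of degree less than $K$ form the space $\mathcal P_K$, with orthogonal projection $\Pi_K$. Those that are increasing on $[0,1]$ form the cone $\mathcal M_K$. Increasing means non-decreasing. Constants $c,C>0$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

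**Outline.** Section 2 studies approximation by increasing polynomials in the norm $\|T\cdot\|_2$. Section 3 derives the worst-case rate of the constrained estimator. Section 4 treats functions with flat parts. The appendix contains the proofs.

## 2 Monotone Approximation in the Weak Norm

We work under the following condition on the design.

**Assumption 1 (Severely ill-posed design).** (i) The pair $(X,W)$ has a bounded density on $[0,1]^2$, and $f_W$ is bounded away from zero. (ii) For some $\rho\in(0,1)$,
$$
\|Th\|_2^2\asymp\sum_{k\ge0}\rho^{2k}[h]_k^2\qquad\text{uniformly over }h\in L^2[0,1].
$$

Part (ii) is a two-sided link condition. It makes $T$ injective and gives $\tau_n\asymp\rho^{-K}$. It also implies that $g_n=\Pi_Kg$ satisfies parts (ii) and (iii) of (1) for every $g\in C^s[0,1]$. The sieve is therefore well suited to the unconstrained problem.

**Example 1 (A monotone instrument).** Fix $\rho\in(0,1)$. Let $\sigma_1=1/6$ and $\sigma_k=c_\rho\rho^k$ for $k\ge2$, where $c_\rho$ is chosen so that $\sum_{k\ge2}k(k+1)(2k+1)\sigma_k=1/2$. Put
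$$
f_{X,W}(x,w)=1+\sum_{k\ge1}\sigma_kp_k(x)p_k(w).
$$
Lemma 7 shows that this is a density satisfying Assumption 1, as well as the monotone instrument and density assumptions of CW. □

Our first result constructs smooth increasing functions $g$ for which every increasing polynomial that nearly minimizes $\|T(h-g)\|_2$ is far from $g$.

**Theorem 1 (A good fit forces a large error).** *Let Assumption 1 hold. Fix integers $s,\Lambda\ge1$, numbers $L\ge1$ and $\delta>0$, an open interval $I\subset(0,1)$, and an interval $S=[a,b]\subset I$ with $a<b$. Let $g_0\in C^\infty[0,1]$ be increasing, with $Dg_0=0$ outside $S$. Then there are constants $c>0$, $A\ge1$ and $K_0$ with the following property.*

*For every $K\ge K_0$ there are a number $v\in[K^{-A},K^{-1}]$ and an increasing $u\in C^\infty[0,1]$ such that $\|u\|_{C^s}\le\delta$, $Du$ is compactly supported in $I$ and positive on $(a,b)$, and $g=g_0+u$ satisfies:*

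*(i) some $h^*\in\mathcal M_K$ has $\|T(h^*-g)\|_2\le v$ and $\|h^*-g\|_\infty\le\delta$;*

*(ii) every $h\in\mathcal M_{\Lambda K}$ with $\|T(h-g)\|_2\le Lv$ has $\|h-g\|_{L^2(S)}\ge c/\log K$.*

To prove the theorem, we place a small, narrow rise outside $S$, between two consecutive Gauss quadrature nodes. For (i), we cancel most of the resulting misfit by an oscillation on $S$. For (ii), we use a test function that is negative on the rise and nonnegative at all nodes outside $S$. Both constructions come from one conformal map, so the two estimates match up to constants.

The next lemma shows that the order $1/\log K$ is the worst that a polynomially small misfit allows. To see this, take $m$ to be a small multiple of $\log K$.

**Lemma 1 (A good fit limits the error).** *Let Assumption 1 hold and let $I'\subset(0,1)$ be compact. For every Lipschitz function $g$, every increasing polynomial $h$, and every integer $m\ge1$,*
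$$
\sup_{I'}|h-g|\le C\big(\|Dg\|_\infty/m+m^4\rho^{-m}\|T(h-g)\|_2\big),
$$
*where $C$ depends only on $I'$ and the design.*

## 3 The Worst-Case Rate of the Constrained Estimator

We observe $n$ independent copies of $(Y,X,W)$ and write $\mathrm E_n$ for the sample mean. Let $q_1,q_2,\dots$ be an orthonormal basis of $L^2[0,1]$. For each $K$, fix a number $J=J(K)$ of instruments, and put $q=(q_1,\dots,q_J)'$ and
$$
\hat Q=\mathrm E_n[q(W)q(W)'],\qquad \hat\ell(h)=\mathrm E_n[q(W)(h(X)-Y)].
$$
The estimators $\hat g^u_K$ and $\hat g^c_K$ of CW minimize $\hat\ell(h)'\hat Q^{-1}\hat\ell(h)$ over $\mathcal P_K$ and $\mathcal M_K$, respectively, subject to $\|h\|_2\le C_b$. We allow any $C_b\in[2,\infty]$. The value $C_b=\infty$ corresponds to dropping the bound, as CW do in their simulations. Our results hold for any choice of minimizer.

**Assumption 2 (Moments).** $\mathrm E[\varepsilon^2\mid W]\le C_B$.

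**Assumption 3 (Instruments).** (i) $K\le J(K)\le C_JK$. (ii) $\sup_w\sum_{j\le J}q_j(w)^2\le C_qJ^2$ for all $J$. (iii) $\|\mathrm E[q(W)h(X)]\|\ge c_q\|Th\|_2$ for all $K$ and all $h\in\mathcal P_K$.

In Example 1, Assumption 3 holds with $q_j=p_{j-1}$ and $J=K$. With this choice and an increasing $g\in C^s[0,1]$, all assumptions of CW's Theorem 2 other than (1) hold as well.

Let $\mathcal G_s$ be the set of increasing functions with $\|g\|_{C^s}\le1$. The constants below do not depend on $n$, on $K$, or on the distribution of $\varepsilon$ except through $C_B$. We first record the benchmark.

**Lemma 2 (The unconstrained estimator).** *Let Assumptions 1–3 hold and let $\|g\|_\infty\le1$. Put $\kappa=1/(5\log(1/\rho))$. With probability at least $1-Cn^{-1/10}$,*
$$
\|\hat g^u_K-g\|_2\le C\big(\|g-\Pi_Kg\|_2+n^{-1/20}\big)\qquad\text{for all }K\le\kappa\log n.
$$
*For $g\in\mathcal G_s$, the right-hand side is at most $C_sK^{-s}$.*

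We can now state the main result.

**Theorem 2 (Exact worst-case rate).** *Let Assumptions 1–3 hold, and fix integers $s,\Lambda\ge1$. There are constants $c,C,K_0$ and $\gamma\in(0,1/10)$ such that the following holds whenever $K_0\le K\le n^\gamma$.*

*(i) There is a function $g\in\mathcal G_s$, depending on $K$, for which, with probability at least $1-Cn^{-1/10}$,*
$$
\min_{K\le K'\le\Lambda K}\|\hat g^c_{K'}-g\|_{2,t}\ge\frac c{\log K}.
$$

*(ii) For every $g\in\mathcal G_s$, with probability at least $1-Cn^{-1/10}$,*
$$
\|\hat g^c_K-g\|_{2,t}\le\frac C{\log K}.
$$

Smoothness beyond the first derivative therefore does not improve the worst-case rate of $\hat g^c$. No deterministic choice of $K$ in the stated range gives a worst-case error of smaller order than $1/\log n$. At the choice of $K$ that suits the unconstrained estimator, the loss is much greater.

**Corollary 1 (An iterated-logarithm rate).** *Let Assumptions 1–3 hold, and fix $s\ge1$ and $0<\kappa_1<\kappa_2\le\kappa$. For every large $n$ there is $g\in\mathcal G_s$ such that, with probability at least $1-Cn^{-1/10}$,*
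$$
\|\hat g^u_K-g\|_2\le\frac C{(\log n)^s}\qquad\text{and}\qquad\|\hat g^c_K-g\|_{2,t}\ge\frac c{\log\log n}
$$
*simultaneously for all $K\in[\kappa_1\log n,\kappa_2\log n]$.*

Because the bounds are simultaneous, they cover any data-driven choice of $K$ within this range. The function in Corollary 1 changes with $n$. The next result shows that a single function can be almost as difficult.

**Corollary 2 (A fixed smooth function).** *Let Assumptions 1–3 hold. Let $K_n\to\infty$ with $\log K_n=o(\log n)$, let $a_n\downarrow0$ arbitrarily slowly, and let $I\subset(0,1)$ be an open interval. There is $g\in C^\infty[0,1]$ with $\|g\|_\infty\le1$, $Dg>0$ on $I$ and $Dg=0$ elsewhere, such that*
$$
\limsup_{n\to\infty}\ \mathrm P\Big(\|\hat g^c_{K_n}-g\|_{L^2(I)}\ge\frac{a_n}{\log K_n}\Big)=1.
$$

Taking $I=(\tilde x_1,\tilde x_2)$ gives the truncated norm, and taking $I=(0,1)$ gives a strictly increasing function. In either case, with $K_n=\lfloor\kappa\log n\rfloor$, the unconstrained estimator converges faster than every power of $1/\log n$.

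**Remark 1 (Interior points).** Lemma 1 of CW shows that the two estimators eventually coincide under conditions that include $\inf Dg>0$. Corollary 2 shows that infinite differentiability and $Dg>0$ on $(0,1)$ do not suffice. □

**Remark 2 (Avoiding the loss).** The loss comes from imposing the restriction inside the criterion, on elements of the sieve. Projecting $\hat g^u$ in $L^2$ onto the cone of all increasing functions cannot increase its distance from $g$. The same is true of rearrangement (Chernozhukov, Fernández-Val, and Galichon, 2009). Both procedures give monotone estimators that keep the rate in Lemma 2. □

**Remark 3 (Scope).** Our bounds concern large $K$, and we have not tracked their constants. They are compatible with the finite-sample gains that CW report. They do not cover spline sieves, mildly ill-posed designs, or the normal design of CW's simulations. □

## 4 Partially Flat Functions

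The functions in Section 3 were constructed for the purpose. We now consider the class that CW leave open in their Remark 13. Call $g$ *partially flat* if it is increasing, Lipschitz, not constant, and constant on some interval of positive length. The regression function in Model 2 of CW is an example.

**Theorem 3 (Failure of the approximation condition).** *Let Assumption 1 hold and let $g$ be partially flat. For every $\theta>0$,*
$$
\inf_{h\in\mathcal M_K}\|T(h-g)\|_2\ge e^{-\theta K}\qquad\text{for all large }K.
$$
*In particular, parts (i) and (iii) of (1) cannot both hold for large $K$, for any $s>0$.*

The misfit caused by the flat part affects the estimate on the whole domain.

**Theorem 4 (Spurious zero marginal effects).** *Let Assumptions 1–3 hold and let $g$ be partially flat with $\|g\|_\infty\le1$. Suppose that $C_b=\infty$, $K=K_n\to\infty$, and $K=O(\log n)$.*

*(i) For every interval $G\subset(0,1)$ of positive length, $D\hat g^c_K$ has a zero in $G$ with probability approaching one.*

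*(ii) If also $g\in C^2[0,1]$ and $g$ is not constant on $[\tilde x_1,\tilde x_2]$, then $\|\hat g^c_K-g\|_{2,t}\ge cK^{-3/2}$ with probability approaching one.*

By (i), the constrained estimator of $Dg$ is not uniformly consistent on any interval where $Dg$ is bounded away from zero. By (ii) and Lemma 2, if $K\le\kappa\log n$, then $\hat g^c$ converges strictly more slowly than $\hat g^u$ at *every* function covered by (ii). We do not claim that the exponent $3/2$ is sharp.

## A Proofs for Section 2

The facts (F1)–(F5) and Lemmas 4–7 are in Appendix D. Let $\Theta_m$ be the Chebyshev polynomial, so that $\Theta_m(\cos\vartheta)=\cos m\vartheta$. Write $2z-1=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$, and let $\mathcal E=\{z:|\zeta|<1/\rho\}$. This is an open ellipse containing $[0,1]$. Put $\|\phi\|_\rho^2=\sum_k\rho^{-2k}[\phi]_k^2$. Assumption 1 and the Cauchy–Schwarz inequality give
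$$
\Big|\int_0^1r\phi\Big|\le C\|Tr\|_2\|\phi\|_\rho. \tag{2}
$$

**Proof of Theorem 1.** Throughout, $K$ is large and constants do not depend on $K$.

*Step 1: the conformal map.* Take $t$ and $R_0$ from Lemma 5. Off $S$, put $R=t+\sqrt{t^2-1}$, with the branch for which $|R|>1$. Then:

- $1<|R|<R_0$ on $\mathcal E\setminus S$, and $|R|=R_0$ and $DR\ne0$ on $\partial\mathcal E$;
- $R$ is real on $[0,1]\setminus S$;
- the limits of $R$ on $S$ from above and below are $e^{\pm i\vartheta}$, where $\vartheta=\arccos t$;
- $\Theta_m(t)=(R^m+R^{-m})/2$.

Fix $x_0\in I\setminus S$. Fix $d>0$ such that the closed disc of radius $4d$ about $x_0$ lies in $\mathcal E\setminus S$ and its real diameter lies in $I$. Set
$$
R_*=|R(x_0)|\in(1,R_0),\qquad A_0=(s+3)\frac{\log R_0}{\log R_*},\qquad\epsilon=K^{-s-1},\qquad\eta=\epsilon K^{-2}.
$$
Fix an integer $N\ge2A_0+1$ and put $\Delta(z)=((z-a)(z-b))^{2N}$. Choose $\delta_1>0$ so that $x\mapsto\delta_1\int_0^x\Delta1_S$ has $C^s$ norm at most $\delta/4$.

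*Step 2: two bumps.* Let $\alpha<\beta$ be consecutive nodes of the Gauss rule with $\Lambda K$ nodes such that $x_0\in[\alpha,\beta]$. By (F3), $\beta-\alpha\asymp1/K$. Put $\bar x=(\alpha+\beta)/2$ and $U=[\bar x-d,\bar x+d]$.

The first bump, $\mu$, is a fixed smooth symmetric probability density, rescaled so that its support is the middle half of $[\alpha,\beta]$. The second is the nonnegative polynomial
$$
\lambda(x)=c_K\Big(\frac{\Theta_l(x-\bar x)}{x-\bar x}\Big)^{2N}.
$$
Here $l$ is the largest odd integer with $2Nl\le K/3$, and $c_K$ is chosen so that $\int_U\lambda=1$.

We have $|\Theta_l(\sin y)|=|\sin ly|$. So the ratio in parentheses is at most $\min(l,|x-\bar x|^{-1})$ in modulus on $[0,1]$, and at least $l/2$ in modulus when $|x-\bar x|\le1/l$. Hence
$$
\lambda(x)\le CK\min\{1,(K|x-\bar x|)^{-2N}\}\qquad\text{on }[0,1]. \tag{3}
$$
In particular, $\int_0^1\lambda\le C$, and $\lambda(x)\le CK^{1-N}$ when $|x-\bar x|\ge K^{-1/2}$.

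Define
$$
\nu=\epsilon(\lambda1_U-\mu),\qquad\Gamma(z)=\int\frac{\nu(x)}{z-x}\,dx.
$$
The function $\nu$ is symmetric about $\bar x$ and has integral zero. By (3), $\int(x-\bar x)^2|\nu|\le C\eta$. Expanding $(z-x)^{-1}$ to first order in $x-\bar x$ therefore gives
$$
|\Gamma(z)|\le C_1\eta\qquad\text{for }|z-x_0|\ge3d. \tag{4}
$$

Let $m$ be the largest even integer with $C_1\eta R_*^m\le\delta_1$. Then
$$
\eta R_*^m\asymp1,\qquad m\asymp\log K,\qquad R_0^m\asymp K^{A_0}. \tag{5}
$$

*Step 3: the regression function.* Put $B=\Delta\cdot(R_*/R)^m$. This function is analytic in $\mathcal E\setminus S$, bounded there by $CR_*^m$, and positive on $[0,1]\setminus S$. Since $m=O(\log K)$,
$$
(R_*/R(z))^m\to1\qquad\text{uniformly on }|z-x_0|\le2K^{-1/2}. \tag{6}
$$
Define
$$
u(x)=\int_0^x(\delta_1\Delta1_S+\epsilon B\mu),\qquad g=g_0+u.
$$
By (6) and Cauchy's estimates, $B$ is bounded on the support of $\mu$, and its $j$th derivative there is $O(K^j)$. So the term $\epsilon B\mu$ contributes $O(\epsilon K^s)=O(1/K)$ to $\|u\|_{C^s}$, and $\|u\|_{C^s}\le\delta/2$. The function $u$ has all the required properties except that it is only of class $C^{2N}$. We smooth it in Step 6.

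*Step 4: a polynomial that fits well.* Define
$$
\omega=\pi^{-1}R_*^m\,\Delta\,\Gamma\,\sin(m\vartheta)\,1_S.
$$
By (4) and the choice of $m$, $|\omega|\le\delta_1\Delta1_S$.

Let $\psi$ be a polynomial. Apply Cauchy's formula to $\psi B$ on $\mathcal E\setminus S$, shrink the inner contour to $S$, and integrate against $\nu$. The jump of $B$ across $S$, from below to above, is $-2iR_*^m\Delta\sin(m\vartheta)$. We obtain
$$
\int_0^1\psi\,(B\nu+\omega)=\frac1{2\pi i}\oint_{\partial\mathcal E}\psi B\Gamma\,dz. \tag{7}
$$
Now consider
$$
F=Dg+B\nu+\omega=\big(Dg_0+\delta_1\Delta1_S+\omega\big)+\epsilon B\lambda1_U.
$$
We approximate both terms on the right by nonnegative polynomials.

The first term is nonnegative, and its $C^N$ norm is at most $CR_0^m$. To see this, write
$$
\pi\omega=\big(R_*^m\Gamma\big)\cdot\big(\Delta\sqrt{1-t^2}\,1_S\big)\cdot\big((D\Theta_m)(t)/m\big).
$$
The middle factor is a fixed function of class $C^N$. The outer factors are analytic in a fixed neighborhood of $S$, where they are bounded by $C$ and $CR_0^m$. By (F2), some polynomial $P_1\ge0$ of degree at most $K/2$ is within $CR_0^mK^{-N}$ of the first term.

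For the second term, fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to one for $|x-x_0|\le d/2$ and to zero for $|x-x_0|\ge3d/4$. By Cauchy's estimates, $\|\chi B\|_{C^N}\le CR_*^m$. So some polynomial $P_2\ge0$ of degree at most $K/2$ is within $CR_0^mK^{-N}$ of $\chi B$. By (3),
$$
\epsilon\|(1_U-\chi)B\lambda\|_1\le C\epsilon R_*^mK^{1-N}\le CR_0^mK^{-N}.
$$

Define $h^*$ by $Dh^*=P_1+\epsilon P_2\lambda$ and $\int_0^1(h^*-g)=0$. Then $h^*\in\mathcal M_K$, and $r^*=h^*-g$ satisfies
$$
\|Dr^*-(B\nu+\omega)\|_1\le CK^{A_0-N}. \tag{8}
$$
By (3) and (6), $\|B\nu\|_1\le C\epsilon(1+R_*^mK^{1-N})\to0$. Also $\|\omega\|_1\le\delta/4$. Hence $\|r^*\|_\infty\le\|Dr^*\|_1\le\delta/2$.

It remains to bound $\|Tr^*\|_2$. Since $[r^*]_0=0$, Assumption 1 shows that it is at most $C\sup|\int r^*\phi|$. The supremum is over polynomials $\phi$ with $[\phi]_0=0$ and $\|\phi\|_\rho\le1$.

Fix such a $\phi$ and put $\psi(z)=\int_0^z\phi$, so that $\psi(0)=\psi(1)=0$. By Lemma 4, $\oint_{\partial\mathcal E}|\phi|\,|dz|\le C$. Thus the oscillation of $\psi$ on $\partial\mathcal E$ is bounded. Since $\psi(0)=0$, the maximum principle gives $|\psi|\le C$ on $\overline{\mathcal E}$. Integration by parts along $\partial\mathcal E$ yields
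$$
\oint\psi B\Gamma\,dz=\frac{R_*^m}m\oint D\Big(\frac{\psi\Delta\Gamma R}{DR}\Big)R^{-m}\,dz.
$$
By (4) and Cauchy's estimates, both $\Gamma$ and $D\Gamma$ are $O(\eta)$ on $\partial\mathcal E$. The right-hand side is therefore $O(\eta R_*^mR_0^{-m}/m)$. Now $\int r^*\phi=-\int\psi Dr^*$. Using (5), (7), (8) and $N\ge2A_0+1$, we conclude that
$$
\|Tr^*\|_2\le v_0:=C_2R_0^{-m}/m. \tag{9}
$$

*Step 5: every polynomial that fits well is far from $g$.* Let $h\in\mathcal M_{\Lambda K}$, put $r=h-g$, and suppose that $\|Tr\|_2\le3Lv_0$. Let $j$ be a positive even integer, chosen below independently of $K$. The constants in this step do not depend on $j$, once $K$ is large. Define
$$
\Psi(z)=z(1-z)\Delta(z)\Theta_{m-j}(t(z)),\qquad\psi(z)=(z-\alpha)(z-\beta)\Psi(z).
$$
Since $\psi$ vanishes at $0$, $a$, $b$ and $1$, integration by parts gives
$$
\int_{[0,1]\setminus S}\psi\,Dh-\epsilon\int\psi B\mu=-\int_0^1r\,D\psi+\int_Sr\,D\psi. \tag{10}
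$$
We bound the four integrals in turn.

First, $\Psi1_{[0,1]\setminus S}$ is nonnegative, because $m-j$ is even and $|t|>1$ on $[0,1]\setminus S$. Its $C^N$ norm is at most $CR_0^m$, by Cauchy's estimates and the factor $\Delta$. By (F2), it is within $CK^{A_0-N}$ of a polynomial $P_3\in\mathcal P_K$ that is nonnegative on $[0,1]$.

The polynomial $(x-\alpha)(x-\beta)P_3\,Dh$ has degree less than $2\Lambda K$ and is nonnegative at every Gauss node. By (F3), its integral is nonnegative. By Lemma 6 and (F1), $\int_0^1Dh\le CK^2$. Therefore
$$
\int_{[0,1]\setminus S}\psi\,Dh\ge-CK^{A_0-N+2}=-o(1).
$$

Second, on the support of $\mu$ we have $(x-\alpha)(x-\beta)\le-cK^{-2}$. By (6), we also have $B\ge c$ and $\Psi\ge cR_*^{m-j}$ there. So (5) gives
$$
-\epsilon\int\psi B\mu\ge c\,\eta R_*^{m-j}\ge c_1R_*^{-j}.
$$

Third, $|D\psi|\le CmR_0^{m-j}$ on $\partial\mathcal E$. By (2), Lemma 4 and the definition of $v_0$,
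$$
\Big|\int_0^1r\,D\psi\Big|\le CmR_0^{m-j}\cdot3Lv_0\le C_3R_0^{-j}.
$$

Fourth, $|D\Theta_{m-j}(y)|\le m(1-y^2)^{-1/2}$ on $(-1,1)$, and $\Delta$ absorbs the singularities at $a$ and $b$. So $|D\psi|\le Cm$ on $S$, and $|\int_Sr\,D\psi|\le Cm\|r\|_{L^2(S)}$.

Substituting these bounds into (10) gives
$$
c_1R_*^{-j}-o(1)\le C_3R_0^{-j}+Cm\|r\|_{L^2(S)}.
$$
Because $R_*<R_0$, we can fix $j$ so that $C_3R_0^{-j}\le c_1R_*^{-j}/2$. Then $\|r\|_{L^2(S)}\ge c/m\ge c'/\log K$.

*Step 6: smoothing.* Convolve $Du$ with a smooth probability density of very small support, and let $\tilde u$ be the primitive with $\tilde u(0)=0$. We can arrange that $D\tilde u$ is compactly supported in $I$ and positive on $(a,b)$, that $\|\tilde u-u\|_{C^s}\le\min(\delta/2,1/K)$, and that $\|T(\tilde u-u)\|_2\le v_0$.

Steps 4 and 5 and the triangle inequality then give (i) and (ii) for $\tilde u$, with $v=2v_0$. Finally, (5) gives $v\asymp K^{-A_0}/\log K$, so we may take $A=A_0+1$. ∎

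**Proof of Lemma 1.** Put $r=h-g$. For $x\in I'$,
$$
r(x)=[r]_0+\int_0^1k_x(y)\,Dr(y)\,dy,\qquad k_x(y)=y-1\{y>x\}. \tag{11}
$$
The function $k_x(y)/(y(1-y))$ is bounded and of bounded variation, uniformly over $x\in I'$. Apply (F4) to it and multiply by $y(1-y)$. This gives polynomials $\psi_-\le k_x\le\psi_+$ of degree at most $m+2$ that vanish at $0$ and $1$ and satisfy $\int(\psi_+-\psi_-)\le C/m$.

Since $Dh\ge0$,
$$
\int k_xDr\le\int\psi_+Dr+\int(\psi_+-k_x)Dg\le-\int r\,D\psi_++C\|Dg\|_\infty/m.
$$
We have $\|\psi_+\|_1\le C$, so (F1) gives $\|D\psi_+\|_\rho\le Cm^4\rho^{-m}$. Now apply (2), and note that $|[r]_0|\le C\|Tr\|_2$. This bounds $r(x)$ from above. The same argument with $\psi_-$ bounds it from below. ∎

## B Proofs for Section 3

Suppose that $\|g\|_\infty\le1$ and put $\bar K=\lfloor n^{1/10}\rfloor$. For the moment, take $p=(p_0,\dots,p_{\bar K-1})'$ and take $q$ of length $\lceil C_J\bar K\rceil$. Let $\mathcal A_n$ be the event that the sample means of $q(W)q(W)'$, $q(W)p(X)'$ and $q(W)Y$ are all within $n^{-1/4}$ of their expectations in Frobenius norm. Since $\|p\|,\|q\|\le C\bar K$ and $\mathrm E[Y^2]\le C$, Chebyshev's inequality gives
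$$
\mathrm P(\mathcal A_n^c)\le C\bar K^4n^{-1/2}\le Cn^{-1/10}.
$$
We work on $\mathcal A_n$ with $n$ large. The following statements then hold simultaneously for all $K\le\bar K$.

The eigenvalues of $\hat Q$ lie in a fixed compact subset of $(0,\infty)$. Let $\ell(h)=\mathrm E[q(W)(h(X)-Y)]$, which is the vector of the first $J$ coefficients of $T(h-g)$ in the basis $(q_j)$. For $h\in\mathcal P_K$,
$$
\|\hat\ell(h)-\ell(h)\|\le n^{-1/4}(1+\|h\|_2). \tag{12}
$$
Assumption 1 gives $\|T(g-\Pi_Kg)\|_2\le C\rho^K\|g-\Pi_Kg\|_2$. Applying Assumption 3(iii) to $h-\Pi_Kg$, we obtain
$$
\|T(h-g)\|_2+\|T(h-\Pi_Kg)\|_2\le C\big(\|\ell(h)\|+\rho^K\|g-\Pi_Kg\|_2\big). \tag{13}
$$
Now let $h^*\in\mathcal P_K$ satisfy $\|h^*\|_2\le2$, and suppose that the criterion at $h$ is no larger than at $h^*$. Then $\|\hat\ell(h)\|\le C\|\hat\ell(h^*)\|$, and (12) gives
$$
\|\ell(h)\|\le C\big\{\|T(h^*-g)\|_2+n^{-1/4}(1+\|h\|_2)\big\}. \tag{14}
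$$
The next two proofs apply to every feasible $h$ of this kind. They thus also show that minimizers exist on $\mathcal A_n$ when $C_b=\infty$.

**Proof of Lemma 2.** Take $h=\hat g^u_K$ and $h^*=\Pi_Kg$. We have $\|h-h^*\|_2\le C\rho^{-K}\|T(h-h^*)\|_2$ and $\rho^{-K}\le n^{1/5}$. By (13) and (14),
$$
\|h-h^*\|_2\le C\|g-\Pi_Kg\|_2+Cn^{-1/20}(2+\|h-h^*\|_2).
$$
For large $n$, the last term can be absorbed into the left-hand side. The final claim follows from (F2). ∎

**Lemma 3.** *There is a constant $L_0\ge1$, not depending on $g$, such that on $\mathcal A_n$, for large $n$, all $K\le\bar K$, and all $h^*\in\mathcal M_K$ with $\|h^*\|_2\le2$,*
$$
\|T(\hat g^c_K-g)\|_2\le L_0\big(\|T(h^*-g)\|_2+\rho^K+Kn^{-1/4}\big).
$$

**Proof.** By Lemma 6, $\|\hat g^c_K\|_2\le CK(1+\|T(\hat g^c_K-g)\|_2)$. Substitute this into (14), apply (13), and use $Kn^{-1/4}\le n^{-3/20}$ to absorb the resulting term. ∎

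**Proof of Theorem 2.** For (i), apply Theorem 1 with $g_0=0$, $\delta=1$, $I=(0,1)$, $S=[\tilde x_1,\tilde x_2]$ and $L=3L_0$. Then $g\in\mathcal G_s$ and $\|h^*\|_2\le2$.

Put $\gamma=1/(4A+12)$. If $K_0$ is large and $K_0\le K\le n^\gamma$, then every $K'\in[K,\Lambda K]$ satisfies $K'\le\bar K$, $\rho^{K'}\le v$ and $K'n^{-1/4}\le v$. Since $h^*\in\mathcal M_{K'}$, Lemma 3 gives $\|T(\hat g^c_{K'}-g)\|_2\le3L_0v$ on $\mathcal A_n$. The claim follows from Theorem 1(ii).

For (ii), let $h^*$ be the Bernstein polynomial of $g$ of degree $K-1$. It is increasing, bounded by one in absolute value, and within $CK^{-1/2}$ of $g$. Lemma 3 gives $\|T(\hat g^c_K-g)\|_2\le CK^{-1/2}$ on $\mathcal A_n$. Now apply Lemma 1 with $m=\lceil\log K/(4\log(1/\rho))\rceil$. ∎

**Proof of Corollary 1.** Combine Lemma 2 with Theorem 2(i), taking $K=\lceil\kappa_1\log n\rceil$ and $\Lambda=\lceil\kappa_2/\kappa_1\rceil$. ∎

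**Proof of Corollary 2.** Fix $C_*\ge1$ such that $\|Th\|_2\le C_*\|h\|_\infty$ for all $h$. Starting from $g_0=0$, we construct $g_j=g_{j-1}+u_j$, sample sizes $n_j$, and numbers $v_j\le1$ inductively.

At stage $j$, choose a compact interval $S_j\subset I$ containing the support of $Dg_{j-1}$, in such a way that the $S_j$ increase to $I$. Apply Theorem 1 to $g_{j-1}$ and $S_j$, with $s=j$, $\Lambda=1$, $L=4L_0$ and
$$
\delta=2^{-j}C_*^{-1}\min(1,v_1,\dots,v_{j-1}).
$$
This gives constants $c,A,K_0$ that depend on $j$. Choose $n_j>n_{j-1}$ so large that $K=K_{n_j}$ satisfies
$$
K_0\le K\le n_j^{1/10},\qquad\rho^K+Kn_j^{-1/4}\le K^{-A},\qquad\frac c{\log K}-\frac1K\ge\frac{a_{n_j}}{\log K}.
$$
Let $u_j$, $v_j$ and $h^*_j$ be as in Theorem 1 for this $K$.

The series $g=\sum_ju_j$ converges in every $C^s$. Its sum satisfies $\|g\|_\infty\le1$, $Dg>0$ on $I$, and $Dg=0$ elsewhere. Moreover, $\|g-g_j\|_\infty\le v_j$ and $\|T(g-g_j)\|_2\le v_j$.

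Let $g$ be the true function and let $n=n_j$. On $\mathcal A_n$, Lemma 3 with $h^*=h^*_j$ gives $\|T(\hat g^c_K-g)\|_2\le3L_0v_j$. Hence $\|T(\hat g^c_K-g_j)\|_2\le4L_0v_j$. By Theorem 1(ii) and $v_j\le1/K$,
$$
\|\hat g^c_K-g\|_{L^2(I)}\ge\frac c{\log K}-\frac1K\ge\frac{a_{n_j}}{\log K}.\qquad∎
$$

## C Proofs for Section 4

**Proof of Theorem 3.** Suppose that $h=h_K\in\mathcal M_K$ satisfies $\|T(h-g)\|_2\le e^{-\theta K}$ along a subsequence. By Lemma 1, $h_K\to g$ pointwise on $(0,1)$ along this subsequence.

Let $[\alpha,\beta]$, with $\alpha<\beta$, be a maximal interval on which $g$ is constant. It is not all of $[0,1]$, and by symmetry we may assume that $\beta<1$. Then $g(\beta+d)>g(\beta)$ for every small $d>0$.

Consider
$$
\psi(x)=x(1-x)\,\Theta_m\big(1+(x-\alpha)(\beta-x)\big)^2.
$$
It is nonnegative on $[0,1]$ and at most one outside $(\alpha,\beta)$. By Lemma 4, $\|D\psi\|_\rho\le Ce^{C_1m}$ for some constant $C_1$. With $m=\lfloor\theta K/C_1\rfloor$, (2) gives
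$$
\int\psi\,Dh=\int\psi\,Dg-\int(h-g)\,D\psi\le C.
$$

Let $d>0$ be small and put $I_d=[\beta-2d,\beta-d]$. Since $\Theta_m(1+y)\ge\frac12(1+\sqrt{2y})^m$ for $y\ge0$, we have $\psi\ge c\,e^{c_1K\sqrt d}$ on $I_d$. Here $c_1>0$ does not depend on $d$. Because $Dh\ge0$, it follows that $\int_{I_d}Dh\le Ce^{-c_1K\sqrt d}$. Rescaling (F1) to $I_d$ gives
$$
\sup_{I_d}Dh\le C_dK^2e^{-c_1K\sqrt d}.
$$

Next, Lemma 6 and (F1) give $\|Dh\|_\infty\le CK^4$. Near the interior point $\beta$ we have $\log|\zeta|\le C|z-\beta|$. So (F1) also gives
$$
|Dh(z)|\le CK^4e^{C_2Kd}\qquad\text{for }|z-\beta|\le4d,
$$
where $C_2$ does not depend on $d$.

Apply (F5) to this disc, the segment $I_d$, and the compact set $[\beta-d,\beta+d]$. The configurations for different $d$ are similar, so the exponent $\theta_0$ does not depend on $d$. We obtain
$$
\log\sup_{[\beta-d,\beta+d]}Dh\le-\theta_0c_1K\sqrt d+C_2Kd+O(\log K).
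$$
For a sufficiently small fixed $d$, the right-hand side tends to $-\infty$. Thus $h_K(\beta+d)-h_K(\beta)\to0$, which contradicts $g(\beta+d)>g(\beta)$.

The last claim of the theorem follows from $\tau_n^{-1}\asymp\rho^K$. ∎

**Proof of Theorem 4.** We work on $\mathcal A_n$. Call a quantity *negligible* if its modulus is at most $Ce^{-cK}$, with constants that do not depend on $n$ or on the data. Since $K=O(\log n)$, $n^{-1/4}$ is negligible.

For (i), we may assume that $G=[\bar x-d,\bar x+d]$. Write $h=\hat g^c_K$ and suppose that $Dh>0$ on $G$. Lemma 3 with $h^*=0$, Lemma 6 and (12) give $\|h\|_2\le CK$ and $\|\hat\ell(h)\|\le C$. Define
$$
\phi=T^*\big(q'\hat Q^{-1}\hat\ell(h)\big),
$$
where $T^*$ is the adjoint of $T$.

We have $|\int\phi f|\le C\|Tf\|_2$ for all $f\in L^2[0,1]$, so Assumption 1 gives $\|\phi\|_\rho\le C$. By (F1), $\phi$ is therefore analytic and bounded by $C$ in a fixed ellipse containing $[0,1]$. Moreover, $\phi_K=\Pi_{\lfloor K/3\rfloor}\phi$ satisfies $\|\phi_K\|_{C^1}\le C$, and $\|\phi-\phi_K\|_\infty$ is negligible.

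If $f\in\mathcal P_K$ and $Df\ge0$ on $[0,1]\setminus G$, then $h+yf\in\mathcal M_K$ for all small $y>0$. Since $C_b=\infty$, optimality of $h$ implies that $\hat\ell(h)'\hat Q^{-1}\mathrm E_n[q(W)f(X)]\ge0$. Hence
$$
\int\phi f\ge-Cn^{-1/4}\|f\|_2. \tag{15}
$$

Put $\chi(x)=(1-(x-\bar x)^2)^{\lfloor K/4\rfloor}$. The number $e_K=\sup_{[0,1]\setminus G}|D(\chi\phi_K)|$ is negligible. We may apply (15) to $f(x)=e_Kx-\chi(x)\phi_K(x)$. This shows that $\int\chi\phi^2\le Ce^{-c_2K}$ for some $c_2>0$.

On a sufficiently small fixed interval around $\bar x$, we have $\chi\ge e^{-c_2K/2}$. The integral of $\phi^2$ over this interval is thus negligible. Since $D\phi$ is bounded, so is the supremum of $|\phi|$ over it. By (F5), $\|\phi\|_\infty$ is negligible.

It follows that
$$
\hat\ell(h)'\hat Q^{-1}\ell(h)=\int\phi\,(h-g)
$$
is negligible. By (12), $\|\ell(h)\|$ is negligible, and by (13), so is $\|T(h-g)\|_2$. For large $n$, this contradicts Theorem 3. Hence $Dh$ has a zero in $G$ on $\mathcal A_n$.

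For (ii), choose a compact interval $G\subset(\tilde x_1,\tilde x_2)$ of positive length on which $Dg\ge c_3>0$. Expand $P\in\mathcal P_K$ in the Legendre basis of $[\tilde x_1,\tilde x_2]$. The last statement of (F1) and the Cauchy–Schwarz inequality give
$$
\sup_G|DP|\le CK^{3/2}\|P\|_{2,t}. \tag{16}
$$
By (F2), $\|g-\Pi_Kg\|_2\le CK^{-2}$. Applying (16) to $\Pi_{2^{i+1}K}g-\Pi_{2^iK}g$ and summing over $i\ge0$ gives $\sup_G|Dg-D\Pi_Kg|\le CK^{-1/2}$.

At the zero of $Dh$ found in (i), we thus have $|D(h-\Pi_Kg)|\ge c_3/2$. By (16), $\|h-\Pi_Kg\|_{2,t}\ge cK^{-3/2}$. The claim follows because $\|g-\Pi_Kg\|_2=o(K^{-3/2})$. ∎

## D Technical Tools

We use the following classical facts. For (F1)–(F3), see DeVore and Lorentz (1993) and Szegő (1975). For (F5), see Ransford (1995).

**(F1) Polynomial inequalities.** For $P\in\mathcal P_K$,
$$
\|P\|_\infty\le K\|P\|_2\le K^2\|P\|_1,\qquad\|DP\|_\infty\le2K^2\|P\|_\infty,\qquad|P(z)|\le|\zeta|^K\|P\|_\infty.
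$$
On each compact subset of $(0,1)$, $|Dp_k|\le Ck$.

**(F2) Jackson's theorem.** For $F\in C^N[0,1]$, some $P\in\mathcal P_K$ satisfies $\|F-P\|_\infty\le C_NK^{-N}\|F\|_{C^N}$. If $F\ge0$, adding a constant makes $P\ge0$ on $[0,1]$ and at most doubles the error.

**(F3) Gauss quadrature.** The Gauss–Legendre rule with $M$ nodes has positive weights and is exact on $\mathcal P_{2M}$. On each compact subset of $(0,1)$, consecutive nodes are at distance $\asymp1/M$ (Szegő, 1975, Theorem 6.21.2).

**(F4) One-sided approximation** (Freud, 1955). If $F$ has total variation $V$ on $[0,1]$, there are polynomials $P_-\le F\le P_+$ of degree at most $m$ with $\int_0^1(P_+-P_-)\le CV/m$.

**(F5) Two-constants theorem.** Let $f$ be analytic in an open disc or ellipse. Suppose that $|f|\le M_2$ there, and that $|f|\le M_1\le M_2$ on a closed segment of positive length inside it. Then $|f|\le M_1^{\theta_0}M_2^{1-\theta_0}$ on any given compact subset. The exponent $\theta_0\in(0,1)$ depends only on the three sets, up to similarity.

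**Lemma 4.** *If $\phi$ is analytic in a neighborhood of $\overline{\mathcal E}$ and real on $[0,1]$, then $\|\phi\|_\rho^2\asymp\oint_{\partial\mathcal E}|\phi|^2\,|dz|$, with constants depending only on $\rho$.*

**Proof.** For a weight $w$ on $[0,1]$, let $c_k(w)$ be the coefficients of $\phi$ in the corresponding orthonormal polynomials. Then $E_j(w)=\sum_{k\ge j}c_k(w)^2$ is the squared $L^2(w)$ distance from $\phi$ to $\mathcal P_j$, so it is increasing in $w$. Also,
$$
\sum_{j\ge0}\rho^{-2j}E_j(w)\asymp\sum_{k\ge0}\rho^{-2k}c_k(w)^2.
$$
The weight $1$ lies between $(x(1-x))^{1/2}$ and $(x(1-x))^{-1/2}$, so it suffices to prove the claim for these two weights. Their orthonormal polynomials are, up to factors bounded above and below,
$$
\frac{\zeta^{k+1}-\zeta^{-k-1}}{\zeta-\zeta^{-1}}\qquad\text{and}\qquad\zeta^k+\zeta^{-k}.
$$
In both cases the claim follows from Parseval's identity on the circle $|\zeta|=1/\rho$. ∎

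**Lemma 5.** *Let $S=[a,b]\subset(0,1)$ with $a<b$. There are $R_0>1$ and a conformal map $t$ of $\mathcal E$ onto the interior of the ellipse $\{(R+R^{-1})/2:|R|=R_0\}$ such that $t$ is real and increasing on the real axis, $t(a)=-1$, and $t(b)=1$. The map extends analytically, with nonzero derivative, to a neighborhood of $\overline{\mathcal E}$.*

**Proof.** The hyperbolic distance between $-1$ and $1$ in the target ellipse is continuous in $R_0$. It tends to infinity as $R_0\downarrow1$ and to zero as $R_0\to\infty$. Choose $R_0$ so that it equals the hyperbolic distance between $a$ and $b$ in $\mathcal E$.

Let $t$ be the Riemann map with $t(a)=-1$ and $Dt(a)>0$. By symmetry, it is real and increasing on the real axis. It preserves hyperbolic distances, so $t(b)=1$. Both boundaries are analytic curves, and the extension follows by Schwarz reflection. ∎

**Lemma 6.** *Under Assumption 1, $\|h\|_2\le CK\|Th\|_2$ for all $h\in\mathcal M_K$.*

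**Proof.** With $k_x$ as in (11), $\int_0^1|k_x(y)|\,dx=2y(1-y)$. Since $Dh\ge0$,
$$
\|h-[h]_0\|_1\le2\int_0^1y(1-y)\,Dh(y)\,dy=\frac2{\sqrt3}[h]_1.
$$
Hence $\|h\|_1\le C\|Th\|_2$. By (F1), $\|h\|_2\le K\|h\|_1$. ∎

**Lemma 7.** *The design in Example 1 satisfies Assumption 1. It also satisfies Assumptions 1 and 2 of CW for any $0<x_1<x_2<1$ and $0<w_1<w_2<1$.*

**Proof.** Since $|p_k|\le\sqrt{2k+1}$, we have $|f_{X,W}-1|\le1/2+1/12$. Both marginals are uniform, and $Tp_k=\sigma_kp_k$ with $\sigma_0=1$. This gives Assumption 1 and the density assumption of CW.

Legendre's equation reads $D(x(1-x)Dp_k)=-k(k+1)p_k$. Therefore
$$
-D_wF_{X|W}(x|w)=x(1-x)\sum_{k\ge1}\sigma_k\frac{Dp_k(x)\,Dp_k(w)}{k(k+1)}.
$$
The first term of the sum equals one. Since $|Dp_k|\le k(k+1)\sqrt{2k+1}$, the remaining terms add up to at most $1/2$ in modulus. Hence $F_{X|W}(x|w)$ is decreasing in $w$, and
$$
F_{X|W}(x|w_1)-F_{X|W}(x|w_2)\ge(w_2-w_1)\,x(1-x)/2.
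$$
We also have $F_{X|W}(x|w)\le2x$ and $1-F_{X|W}(x|w)\le2(1-x)$. The two strict dominance conditions of CW therefore hold with $C_F=1+(w_2-w_1)\min(x_1,1-x_2)/4$. ∎
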